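\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{tcolorbox}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\tcbset{colback=black!8,boxrule=0pt,arc=1pt,left=2pt,right=2pt}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dist}{\operatorname{dist}}

\title{Penalty Reformulations for Optimization on the Pareto Set:\\
Short Proofs without Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

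\begin{abstract}
Preference-guided multi-objective learning can be posed as minimizing a preference function over the Pareto set. Chen, Xiao, Fukuda, Chen, Yuan and Chen replace the Pareto constraint by a smoothed merit function, which they then penalize. Their main result relates the global, local and stationary solutions of the penalized and constrained programs. Its proof rests on error bounds, obtained from subanalytic geometry and from a gradient flow. In this paper, we prove all three relations without an error bound. The global and local relations follow by comparing function values, and need no subanalyticity. The stationary relation follows by integrating the gradient along one line segment, and comes with an explicit multiplier. We also recover the original orders of the penalty parameter, and use two examples to settle how the original statements must be read.
\end{abstract}

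\section{Introduction}

Training one model for several tasks produces a vector of losses, and usually a whole set of optimal trade-offs among them. A user who wants a particular trade-off, such as a speech recognizer that is equally accurate in two languages, can express this through a scalar preference function. Given a nonempty closed convex set $\X\subseteq\R^q$, losses $F=(f_1,\dots,f_M)$ and a preference $f_0$, this leads to optimization on the Pareto set (OPS):
\begin{equation}\label{eq:ops}
\min\nolimits_{x\in\X} f_0(x)\quad\text{s.t.}\quad x\text{ is weakly Pareto optimal for }F.
\end{equation}

Chen et al.~\cite{foops} replace the constraint in~\eqref{eq:ops} by a scalar constraint $p(x)\le0$, and then minimize $f_0+\gamma p$. The main result supporting this method is the relation between the solutions of these two programs. It has three parts, on global, local and stationary solutions~\cite[Theorems~3.9, 3.10, 3.14]{foops}. Each is proved by bounding the distance to the zero set of $p$, and most of the effort goes into that bound. For the first two parts it comes from the subanalyticity of $p$. For the third it comes from following a gradient flow to its end.

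Our contribution is a proof of all three parts that never estimates this distance. It uses only elementary calculus and the spectral theorem for symmetric matrices. An error bound enters afterwards, and only to recover those orders of $\gamma$ in~\cite[Table~1]{foops} that are expressed through its exponent.

The simplification comes from three observations:
\begin{itemize}
\item[T1] Near-feasibility is measured by $p$, not by distance. Comparing penalized values bounds $p$ directly.
\item[T2] For the converse global relation, the optimal penalized values need not converge to the constrained optimum. It is enough that they converge, which they do by monotonicity.
\item[T3] A bounded multiplier exists once $\nabla p$ has almost no component along the small eigenvalues of $\nabla^2p$. A large component would give a short segment on which $p$ falls below zero.
\end{itemize}
T1 and T2 are classical penalty arguments, and our point is that they suffice here. The segment argument in T3 is, to our knowledge, new. Sections~\ref{sub:comparison} and~\ref{sec:related} describe the closest earlier work.

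\section{Problem setup and preliminaries}

We keep the standing assumptions of~\cite[Section~2 and the opening of the Appendix]{foops}. The functions $f_0,\dots,f_M$ are twice continuously differentiable and bounded below. Convex combinations of the losses attain their minima on $\X$. We need this only for the average, and fix
\[
\bar f\coloneqq\frac1M\sum_{m=1}^Mf_m,\qquad x^*\in\arg\min\nolimits_{x\in\X}\bar f(x).
\]
Norms are Euclidean or spectral, and $\N(x,r)$ is the closed ball with center $x$ and radius $r$. Numbered statements of~\cite{foops} refer to its arXiv version.

\section{Problem reformulation}

This section recalls the two programs, states the relations between their solutions, and compares our proofs with the existing ones.

\subsection{The smoothed merit function and its properties}

For $l\ge0$ and $\tau,\theta>0$, the merit function $v_{l,\tau}$ and the penalty $p$ of~\cite{foops} are given by
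\begin{gather*}
h(x,y)\coloneqq\tau\ln\sum_{m=1}^M\exp\Big(\frac{f_m(y)-f_m(x)}{\tau}\Big)+\frac l2\|x-y\|^2,\\
v_{l,\tau}(x)\coloneqq-\inf_{y\in\X}h(x,y),\qquad V\coloneqq v_{l,\tau}+\tau\ln M,\qquad p\coloneqq V^\theta .
\end{gather*}
The three theorems below use only the following property of this construction, proved in Appendix~\ref{app:merit}.

\begin{proposition}[Properties of $V$]\label{prop:merit}
We have $0\le V\le\bar f-\bar f(x^*)$ on $\X$. The set $S\coloneqq\{x\in\X\mid p(x)=0\}$ is closed and contains $x^*$.
\end{proposition}

The constrained program and the penalized program, with $\gamma>0$, are
\begin{gather}
\min\nolimits_{x\in\X}f_0(x)\quad\text{s.t.}\quad p(x)\le0,\tag{CP}\label{CP}\\
\min\nolimits_{x\in\X}\varphi_\gamma(x)\coloneqq f_0(x)+\gamma p(x).\tag{PP$_\gamma$}\label{PP}
\end{gather}

\subsection{Relation of different formulations}

\begin{definition}[Global and local solutions]\label{def:solution}
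Let $\X_\delta\coloneqq\{x\in\X\mid p(x)\le\delta\}$ and $x\in A\subseteq\X$. Then $x$ is an \emph{$\epsilon$-solution} of~\eqref{PP} on $A$ if $\varphi_\gamma(x)\le\inf_A\varphi_\gamma+\epsilon$. It is an \emph{$(\epsilon,\delta)$-solution} of~\eqref{CP} on $A$ if
\[
x\in\X_\delta\quad\text{and}\quad f_0(x)\le\inf\nolimits_{A\cap\X_\delta}f_0+\epsilon .
\]
The solution is \emph{global} if $A=\X$, and \emph{local} if $A=\N(x,r)\cap\X$.
\end{definition}

We measure feasibility by $p$, as the proofs in~\cite[Appendix~D]{foops} do. To measure it by $V$, as in~\cite[Definition~3.8]{foops}, replace $\delta$ by $\delta^\theta$.

For $\gamma\ge0$ let $\varphi^*_\gamma\coloneqq\inf_\X\varphi_\gamma$. This is nondecreasing in $\gamma$ and lies between $\inf_\X f_0$ and $f_0(x^*)$. It therefore has a finite limit $\varphi^*_\infty$, and
\begin{equation}\label{eq:omega}
\omega(\gamma)\coloneqq\varphi^*_\infty-\varphi^*_\gamma\downarrow0\quad\text{as }\gamma\to\infty,
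\qquad \omega(0)\le f_0(x^*)-\inf\nolimits_\X f_0 .
\end{equation}

\begin{tcolorbox}
\begin{theorem}[Global solutions; {\cite[Theorem~3.9]{foops}}]\label{thm:global}
Let $\delta>0$ and $\epsilon,\epsilon_b\ge0$.\\
1) If $\gamma\delta\ge2(\epsilon+\omega(\gamma/2))$, then every $\epsilon$-global solution $x$ of~\eqref{PP} is an $(\epsilon,\delta')$-global solution of~\eqref{CP} with $\delta'=p(x)\le\delta$. It is also an $(\epsilon+\gamma\delta,\delta)$-global solution.\\
2) If $\epsilon>0$ and $\epsilon_b+\gamma\epsilon+\omega(\gamma)\le\delta$, then every $(\epsilon_b,\epsilon)$-global solution of~\eqref{CP} is a $\delta$-global solution of~\eqref{PP}.
\end{theorem}
\end{tcolorbox}

Appendix~\ref{app:global} contains the proof. By~\eqref{eq:omega}, both conditions can be met for every $\delta>0$. In~1), take any $\gamma\ge2(\epsilon+\omega(0))/\delta$. In~2), take $\gamma$ with $\omega(\gamma)\le\delta/3$, and then $\epsilon_b=\gamma\epsilon=\delta/3$. The Lipschitz, subanalyticity and bounded-solution hypotheses of the original theorem are not needed.

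The conclusion at a level $\delta'\le\delta$ is the one proved in~\cite[Appendix~D.2]{foops}, where it is reported as ``$(\epsilon,\delta)$-global''. It must be read this way: Example~\ref{ex:level} shows that accuracy $\epsilon$ at exactly the level $\delta$ can fail for all $\gamma$ and $\epsilon$. The last sentence of~1) gives a valid statement at that level. Its accuracy can be sent to zero with $\delta$, since for any $a>0$ the choice $\gamma=a/\delta$, $\epsilon=a/4$ is admissible for small $\delta$.

The local relation takes the same form.

\begin{tcolorbox}
\begin{theorem}[Local solutions; {\cite[Theorem~3.10]{foops}}]\label{thm:local}
Let $x$ minimize $\varphi_\gamma$ on $A=\N(x,r)\cap\X$. Suppose $f_0$ is $\ell$-Lipschitz on $A$, and $p(\bar x)\le\epsilon$ for some $\bar x\in A$. If $\gamma(\delta-\epsilon)\ge\ell r$, then $x$ is a $(0,\delta')$-local solution of~\eqref{CP} with $\delta'=p(x)\le\delta$. It is also a $(\gamma\delta,\delta)$-local solution.
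\end{theorem}
\end{tcolorbox}

The proof, in Appendix~\ref{app:local}, again needs no subanalyticity.

For stationary solutions, let $\X=\R^q$ and $\theta=1$. We say that $p$ is $(c_v,\alpha)$-Kurdyka--\L{}ojasiewicz (KL) on a set if $p\le c_v\|\nabla p\|^\alpha$ there. On a compact set, the KL inequality with $\alpha\ge2$ implies the Polyak--\L{}ojasiewicz (PL) inequality
\begin{equation}\label{eq:pl}
p\le c\|\nabla p\|^2,\qquad c\coloneqq c_v\big(\max\{1,\sup\|\nabla p\|\}\big)^{\alpha-2},
\end{equation}
where the supremum is over that set.

\begin{definition}[Stationary and KKT points~\cite{xiao,foops}]
A point $x$ is \emph{$\epsilon$-stationary} for~\eqref{PP} if $\|\nabla\varphi_\gamma(x)\|\le\epsilon$. It is an \emph{$(\epsilon,\delta)$-KKT point} of $\min\{f_0(x)\mid\nabla p(x)=0\}$ if $\|\nabla f_0(x)+\nabla^2p(x)w\|=O(\epsilon)$ and $\|\nabla p(x)\|=O(\delta)$ for some $w$ with $\|w\|=O(1)$.
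\end{definition}

\begin{tcolorbox}
\begin{theorem}[Stationary solutions; {\cite[Theorem~3.14]{foops}}]\label{thm:stat}
Let $\X=\R^q$ and $\theta=1$. Let $K$ be compact, with $\|\nabla f_0\|\le\ell$ on $K$. Suppose that on the closed $r$-neighborhood of $K$, for some $r>0$, the Hessian $\nabla^2p$ is $L$-Lipschitz and $p$ is $(c_v,\alpha)$-KL with $\alpha\ge2$. Let $c$ be as in~\eqref{eq:pl}, and let
\[
\gamma\ge(\ell+\epsilon)\max\{1/\delta,\,4c/r\}.
\]
Then every $\epsilon$-stationary point $x\in K$ of~\eqref{PP} has a multiplier $w$ with
\[
\|\nabla p(x)\|\le\delta,\qquad\|w\|\le4c\ell,\qquad
\|\nabla f_0(x)+\nabla^2p(x)w\|\le\epsilon+50Lc^2(\ell+\epsilon)\delta .
\]
In particular, $\epsilon=\delta\le1$ and $\gamma=\Theta(1/\delta)$ give an $(\epsilon,\delta)$-KKT point.
\end{theorem}
\end{tcolorbox}

We prove this in Appendix~\ref{app:stat}. The multiplier is the solution of $\nabla^2p(x)w=-\nabla f_0(x)$ after discarding the eigenvalues at most $1/(4c)$.

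The original statement places its hypotheses on a compact set containing $x$. Its proof, however, also applies them along a trajectory and a segment issuing from $x$. The radius $r$, which may be arbitrarily small, makes this room explicit. Example~\ref{ex:room} shows that the theorem is false without it.

\paragraph{Orders of the penalty parameter.}
The forward relations above hold with $\gamma=\Theta(1/\delta)$. Smaller orders are listed in~\cite[Table~1]{foops} in terms of a H\"olderian error bound (HEB) on a compact set $K\subseteq\X$ meeting $S$:
\begin{equation}\label{eq:heb}
\dist(x,S\cap K)^\eta\le\varrho\,p(x)\qquad\text{for all }x\in K .
\end{equation}
The next two statements recover those orders. The three theorems do not depend on them.

\begin{proposition}[Orders under HEB]\label{prop:rate}
Suppose~\eqref{eq:heb} holds with $\eta\ge1$, and $f_0$ is $\ell$-Lipschitz on $K$. Let $E(t)\coloneqq\ell(\varrho t)^{1/\eta}$.\\
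1) For solutions $x\in K$, the condition on $\gamma$ may be replaced by $\gamma\delta>\epsilon+E(\delta)$ in Theorem~\ref{thm:global}-1), and by $\gamma(\delta-\epsilon)>E(\delta)$ in Theorem~\ref{thm:local}.\\
2) Let $K$ contain a minimizer of $\varphi_\gamma$, and let $\gamma\ge\varrho\ell^\eta\sigma^{1-\eta}$ with $\sigma>0$. Then the conclusion of Theorem~\ref{thm:global}-2) holds whenever $\epsilon\ge0$ and $\epsilon_b+\gamma\epsilon+\sigma\le\delta$.
\end{proposition}

\begin{lemma}[Existence of an exponent; cf.~{\cite[Lemma~3.7]{foops}}]\label{lem:exponent}
Let $f_1,\dots,f_M$ have subanalytic graphs, and suppose that $l>0$ or that $\bar f$ has bounded sublevel sets in $\X$. For every compact subanalytic $K\subseteq\X$ meeting $S$, there are $\varrho_0,\eta_0>0$ such that~\eqref{eq:heb} holds for all $\theta>0$ with $\varrho=\varrho_0^\theta$ and $\eta=\theta\eta_0$.
\end{lemma}

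Both are proved in Appendix~\ref{app:rate}. The sublevel condition holds when $\X$ is compact or the losses are coercive, as assumed in~\cite[proof of Lemma~B.5]{foops}. Table~\ref{tab:recipe} collects the resulting choices. Taking $\theta=1/\eta_0$ gives $\eta=1$, and hence a bounded $\gamma$.

\begin{table}[ht]
\centering\small
\caption{Sufficient orders of $\gamma$ as $\delta\downarrow0$, with $\epsilon=\delta/2$.}
\label{tab:recipe}
\begin{tabular}{llll}
\toprule
Solution of \eqref{PP} & Property of $p$ & $\gamma$ & Result\\
\midrule
$\epsilon$-global or local & none & $\delta^{-1}$ & Theorems~\ref{thm:global}, \ref{thm:local}\\
$\epsilon$-global or local & HEB with $\eta\ge1$ & $\delta^{1/\eta-1}$ & Proposition~\ref{prop:rate}\\
$\epsilon$-stationary & KL with $\alpha\ge2$, Lipschitz Hessian & $\delta^{-1}$ & Theorem~\ref{thm:stat}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Comparison with existing proofs}\label{sub:comparison}

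The global and local relations in~\cite{foops,shen,pbapg} are proved by moving from $x$ to a nearest feasible point. The length of the move is controlled by an error bound, which is a hypothesis in~\cite{shen,pbapg} and is derived from subanalyticity in~\cite{foops}. Theorems~\ref{thm:global} and~\ref{thm:local} make no such move. Proposition~\ref{prop:rate} and Lemma~\ref{lem:exponent} condense the arguments of those papers, and we claim no new idea for them.

For the stationary relation, the shortest earlier route we know has two stages. The first finds a minimizer of $p$ within distance $O(\|\nabla p(x)\|)$ of $x$, using a gradient flow~\cite{karimi,foops} or Ekeland's variational principle~\cite{ioffe,liao}. The second uses this error bound to construct the multiplier; see~\cite[Appendix~D.4]{foops}, and~\cite[Theorem~3.2]{cao}, where the bound is assumed. Our proof does not look for a minimizer. It uses the PL inequality at one explicit point and the inequality $p\ge0$ at another. Table~\ref{tab:compare} summarizes the differences.

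\begin{table}[ht]
\centering\small
\caption{Main ingredients of the proofs.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
Relation & Existing proofs & This paper\\
\midrule
global & subanalyticity, HEB, nearest feasible point & monotonicity of $\varphi_\gamma^*$\\
local & subanalyticity, HEB, nearest feasible point & one comparison of values\\
stationary & flow or Ekeland, error bound, Taylor expansion & Taylor expansion on a segment\\
\bottomrule
\end{tabular}
\end{table}

\section{Related works}\label{sec:related}

\textbf{Classical penalty theory.}
An approximate minimizer of a Lagrangian approximately solves the constrained problem at its own constraint level. This observation is due to Everett~\cite{everett}, and is inequality~\eqref{eq:everett} below. Monotonicity of the penalized values is standard~\cite{fiacco}. Their limit is described by the perturbation function in the theory of zero duality gaps~\cite{rubinov}, and Theorem~\ref{thm:global}-2) uses one inequality of that kind.

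\noindent\textbf{(Simple) bilevel optimization.}
Shen, Xiao and Chen~\cite{shen} proved the global and local relations under quadratic growth, with the conclusion at a level $\delta'\le\delta$. Their proof also compares two penalty parameters. General H\"olderian exponents are treated in~\cite{pbapg}. KKT conditions of the gradient-based reformulation under the PL inequality were studied through calmness in~\cite{xiao}.

\noindent\textbf{Geometry of PL functions.}
Rebjock and Boumal~\cite[Lemma~2.14]{rebjock} showed that, near a minimizer of a PL function, the gradient aligns with the dominant eigenvectors of the Hessian. Our Lemma~\ref{lem:segment} is a quantitative form of their statement. What we add is a direct proof that does not involve the set of minimizers, and its use to construct the multiplier.

\section{Conclusions}

We proved the global, local and stationary relations of~\cite{foops} without error bounds. The first two follow from comparing values and hold without subanalyticity. The third follows from one integral and gives an explicit multiplier. An error bound serves only to reduce the size of $\gamma$. We have not addressed how well~\eqref{CP} approximates~\eqref{eq:ops}, or the convergence of algorithms for~\eqref{PP}.

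\appendix
\begin{center}{\Large\bf Appendix}\end{center}

\paragraph{Organization of the appendix.}
Appendices~\ref{app:merit} and~\ref{app:relation} form the complete proof of the three theorems, and rely on no cited result. Appendix~\ref{app:rate} treats the orders of $\gamma$. Appendix~\ref{app:example} gives the two examples.

\section{Proof of the properties of the merit function}\label{app:merit}

\begin{proof}[Proof of Proposition~\ref{prop:merit}]
Since $h(x,x)=\tau\ln M$, we have $V\ge0$. Jensen's inequality for the exponential gives
\begin{equation}\label{eq:jensen}
h(x,y)\ge\tau\ln M+\bar f(y)-\bar f(x)+\frac l2\|x-y\|^2 .
\end{equation}
Hence $V(x)\le\bar f(x)-\bar f(x^*)$, and $x^*\in S$. As a supremum of continuous functions, $V$ is lower semicontinuous, so $S=\{V\le0\}$ is closed.
\end{proof}

\section{Proof of the relations of different formulations}\label{app:relation}

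If $x$ is an $\epsilon$-solution of~\eqref{PP} on $A$, then by definition
\begin{equation}\label{eq:everett}
f_0(x)-f_0(z)\le\epsilon+\gamma\big(p(z)-p(x)\big)\qquad\text{for all }z\in A .
\end{equation}
So $x$ is an $(\epsilon,p(x))$-solution of~\eqref{CP} on $A$, and an $(\epsilon+\gamma\delta,\delta)$-solution for every $\delta\ge p(x)$. For Theorem~\ref{thm:global}-1) and Theorem~\ref{thm:local}, it therefore suffices to show that $p(x)\le\delta$.

\subsection{Proof of Theorem~\ref{thm:global}: the global solutions relation}\label{app:global}

\begin{proof}
1) We have
\[
\frac\gamma2\,p(x)=\varphi_\gamma(x)-\varphi_{\gamma/2}(x)\le\varphi^*_\infty+\epsilon-\varphi^*_{\gamma/2}=\epsilon+\omega(\gamma/2)\le\frac\gamma2\,\delta .
\]
2) Splitting $\X$ into $\X_\epsilon$ and its complement gives $\varphi^*_t\ge\min\{\inf_{\X_\epsilon}f_0,\ \inf_\X f_0+t\epsilon\}$ for all $t\ge0$. Since $\epsilon>0$, letting $t\to\infty$ yields $\inf_{\X_\epsilon}f_0\le\varphi^*_\infty$. An $(\epsilon_b,\epsilon)$-global solution $x$ thus satisfies
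\[
\varphi_\gamma(x)\le\inf\nolimits_{\X_\epsilon}f_0+\epsilon_b+\gamma\epsilon\le\varphi^*_\gamma+\omega(\gamma)+\epsilon_b+\gamma\epsilon\le\varphi^*_\gamma+\delta .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}: the local solutions relation}\label{app:local}

\begin{proof}
From $\varphi_\gamma(x)\le\varphi_\gamma(\bar x)$ we get $\gamma p(x)\le\gamma\epsilon+f_0(\bar x)-f_0(x)\le\gamma\epsilon+\ell r\le\gamma\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stat}: the stationary solutions relation}\label{app:stat}

Fix $x$, and write $g=\nabla p(x)$ and $H=\nabla^2p(x)$. Let $P$ be the orthogonal projector onto the span of the eigenvectors of $H$ with eigenvalue at most $1/(4c)$, negative eigenvalues included. Let $T$ be the inverse of $H$ on $\ker P$, extended by zero on the range of $P$. Then
\[
HT=I-P,\qquad\|T\|\le4c .
\]

\begin{lemma}[Alignment of the gradient]\label{lem:segment}
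If $0\le p\le c\|\nabla p\|^2$ and $\nabla^2p$ is $L$-Lipschitz on $\N(x,4c\|g\|)$, then $\|Pg\|\le50Lc^2\|g\|^2$.
\end{lemma}

\begin{proof}
Put $e=Pg$. We take a Newton step along the large eigenvalues and then descend along $e$:
\[
x_s\coloneqq x-Tg-se,\qquad0\le s\le4c .
\]
The vectors $g-e$ and $Tg=T(g-e)$ are orthogonal to $e$, so
\[
\|x_s-x\|^2\le16c^2\big(\|g-e\|^2+\|e\|^2\big)=16c^2\|g\|^2 .
\]
Since $g+H(x_s-x)=e-sHe$, Taylor's formula gives
\[
\|\nabla p(x_s)-(e-sHe)\|\le\tfrac L2\|x_s-x\|^2\le b\coloneqq8Lc^2\|g\|^2 .
\]
Also, $\langle e-sHe,e\rangle\ge(1-\frac s{4c})\|e\|^2$ by the choice of $P$. Using $p\ge0$ at $x_{4c}$ and the PL inequality at $x_0$, we obtain
\[
2c\|e\|^2-4cb\|e\|\le\int_0^{4c}\langle\nabla p(x_s),e\rangle\,ds=p(x_0)-p(x_{4c})\le c\big(\|e\|+b\big)^2 .
\]
This rearranges to $(\|e\|-3b)^2\le10b^2$. Hence $\|e\|\le(3+\sqrt{10})\,b\le50Lc^2\|g\|^2$.
\end{proof}

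\begin{proof}[Proof of Theorem~\ref{thm:stat}]
Stationarity gives $\gamma\|g\|\le\ell+\epsilon$. Thus $\|g\|\le\delta$ and $4c\|g\|\le r$, so Lemma~\ref{lem:segment} applies. Take $w=-T\nabla f_0(x)$. Then $\|w\|\le4c\ell$, and
\[
\nabla f_0(x)+Hw=P\nabla f_0(x)=P\nabla\varphi_\gamma(x)-\gamma Pg .
\]
The right side has norm at most $\epsilon+50Lc^2\gamma\|g\|^2\le\epsilon+50Lc^2(\ell+\epsilon)\delta$.
\end{proof}

\begin{remark}[Necessity of the KKT condition]
Alongside their theorem, Chen et al.\ use calmness to show that the exact KKT condition is necessary. This also follows from Theorem~\ref{thm:stat}, by McShane's penalty argument~\cite{mcshane}. Let $\hat x$ minimize $f_0$ on $S\cap K$, where $K=\N(\hat x,r)$ satisfies the hypotheses of the theorem. Put $\tilde f_0=f_0+\|\cdot-\hat x\|^2$, and let $x_\gamma$ minimize $\tilde f_0+\gamma p$ on $K$. Since $\tilde f_0(x_\gamma)+\gamma p(x_\gamma)\le f_0(\hat x)$, every limit point as $\gamma\to\infty$ lies in $S$ and equals $\hat x$. So for large $\gamma$ the point $x_\gamma$ is interior to $K$, hence stationary. The theorem, applied to $\tilde f_0$, gives bounded multipliers with residuals tending to zero. Any limit point $w$ of these satisfies $\nabla f_0(\hat x)+\nabla^2p(\hat x)w=0$.
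\end{remark}

\section{Proof of the orders of the penalty parameter}\label{app:rate}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
For $x\in K$, let $z$ be a nearest point of $S\cap K$ and let $d=\|x-z\|$. By~\eqref{eq:heb}, $\ell d\le E(p(x))$.

1) In the global case, compare $\varphi_\gamma$ at $x$ and at $z$. In the local case, compare it at $x$ and at whichever of $z$ and $\bar x$ is nearer to $x$; that point lies in $A\cap\X_\epsilon$. We get
\[
\gamma p(x)\le a+E(p(x)),
\]
with $a=\epsilon$ and $a=\gamma\epsilon$, respectively. The function $(a+E(t))/t$ is nonincreasing, and by hypothesis it is below $\gamma$ at $t=\delta$. Hence $p(x)<\delta$, which suffices by~\eqref{eq:everett}.

2) Let $x\in K$ minimize $\varphi_\gamma$. Considering $\ell d\le\sigma$ and $\ell d>\sigma$ separately, we have
\[
\ell d\le\sigma+\sigma^{1-\eta}(\ell d)^\eta\le\sigma+\gamma p(x).
\]
So $\inf_{\X_\epsilon}f_0\le f_0(z)\le f_0(x)+\ell d\le\varphi^*_\gamma+\sigma$. The last display of Appendix~\ref{app:global} now holds with $\sigma$ in place of $\omega(\gamma)$.
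\end{proof}

Lemma~\ref{lem:exponent} uses two published facts, on which~\cite{foops} also relies.
\begin{itemize}
\item[(F1)] The globally subanalytic sets include the semialgebraic sets and the bounded subanalytic sets. They are closed under finite unions, complements, products and coordinate projections. Hence any set defined from them by a first-order formula is globally subanalytic~\cite{vdd}.
\item[(F2)] If $\psi,\chi\colon K\to\R$ have compact subanalytic graphs and $\psi^{-1}(0)\subseteq\chi^{-1}(0)$, then $|\chi|^{\eta_0}\le\varrho_0|\psi|$ for some $\varrho_0,\eta_0>0$. This is the \L{}ojasiewicz inequality~\cite[Theorem~6.4]{bm}.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:exponent}]
If $x\in K$ and $h(x,y)\le h(x,x)$, then $\bar f(y)+\frac l2\|x-y\|^2\le\max_K\bar f$ by~\eqref{eq:jensen}. Under either hypothesis, all such $y$ lie in one compact set $Y=\X\cap\N(0,R)\supseteq K$. Therefore $V(x)=\tau\ln M-\min_{y\in Y}h(x,y)$ on $K$, and $V$ is continuous there.

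On $K\times Y$, the formula for $h$ involves only polynomials, the restrictions $f_m|_Y$, and the restrictions of $\exp$ and $\ln$ to compact intervals in their domains. These restrictions have bounded subanalytic graphs. By (F1), the graph of $V|_K$, its zero set $S\cap K$, and the graph of $\dist(\cdot,S\cap K)|_K$ are globally subanalytic. Apply (F2) with $\psi=V$ and $\chi=\dist(\cdot,S\cap K)$, and raise the result to the power $\theta$.
\end{proof}

\section{Examples on the form of the statements}\label{app:example}

In both examples $\X=\R^q$, $l=0$, $\theta=1$, and $f_1=\dots=f_M$ is a polynomial with minimum zero. Then $p=f_1$.

\begin{example}[The level $\delta'$ cannot be replaced by $\delta$]\label{ex:level}
Let $p=x_1^2$ and $f_0=\cos(x_1^2)+x_2^2$ on $\R^2$. Fix $0<\delta<\pi/2$, and take any $\gamma>0$ and $\epsilon\ge0$. Let $s$ minimize $t\mapsto\cos t+\gamma t$ over $t\ge0$. The second derivative at $\delta$ is negative, so $s\ne\delta$. The point $x=(\sqrt s,\sqrt\epsilon)$ is an $\epsilon$-global solution of~\eqref{PP}. If $s>\delta$, then $x\notin\X_\delta$. If $s<\delta$, then $f_0(x)=\cos s+\epsilon>f_0(\sqrt\delta,0)+\epsilon$. In neither case is $x$ an $(\epsilon,\delta)$-global solution of~\eqref{CP}.
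\end{example}

\begin{example}[The KL inequality is needed on a neighborhood]\label{ex:room}
Let $p=x_1^2+(x_2x_3)^2$ and $f_0=(x_1-1)^2+(x_2x_3-1)^2$ on $\R^3$. The compact semialgebraic set $K=\{x\in[0,1]^3\mid x_2x_3\le x_1\}$ meets $S$, and $p\le2x_1^2\le\frac12\|\nabla p\|^2$ on $K$. Fix any $R\ge1$, and put $a=1/(2R)$ and $t=1/(1+\gamma)$. For large $\gamma$, the point $x=(t,t/a,a)$ lies in $K$ and satisfies $\nabla\varphi_\gamma(x)=0$. If $\|w\|\le R$, the second coordinate of $\nabla f_0(x)+\nabla^2p(x)w$ is
\[
2(t-1)a+2a^2w_2+4tw_3\le-a+(2a+4R)\,t ,
\]
and the right side tends to $-a$ as $\gamma\to\infty$. So no common bound on the multipliers lets the residual tend to zero at all stationary points in $K$.
\end{example}

\end{document}
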